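# Sharp Regret Bounds for Non-Parametric Bootstrapping in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret of non-parametric bootstrapping (NPB) depends on the number $\alpha$ of positive pseudo-examples, for arbitrary rewards in $[0,1]$. Vaswani et al. proved a near-linear lower bound for constant $\alpha$ on one two-armed instance. We show that for every $\alpha=o(\log T)$ and every instance with a unique best arm, the regret is either polylogarithmic or equal to $T^{1-(\kappa+o(1))/\log(\log T/\alpha)}$, with an explicit constant $\kappa$. For all $1\le\alpha\le\log T$, we show that the worst-case regret with $K$ arms is $\sqrt{KT}+T^{1-\rho(\alpha/\log T)}$ up to logarithmic factors, with an explicit function $\rho$. There is a sharp threshold at $\alpha=\frac13\log T$. This many pseudo-examples give logarithmic regret on every instance, whereas any smaller multiple of $\log T$ gives polynomial regret on some Bernoulli instance. Finally, we improve the regret bound for NPB with forced exploration from order $T^{2/3}$ to $\tilde O(\sqrt{KT})$.

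## 1 Introduction

In a multi-armed bandit problem [10], an agent repeatedly chooses one of several *arms* and sees a random *reward* from that arm alone. To earn a large total reward, it must favour arms that have paid well while still revisiting arms that may have been unlucky. Thompson sampling balances these needs by acting on a draw from a posterior distribution. *Bootstrapping* replaces this draw by an estimate computed from randomly resampled data, and so needs no posterior.

The standard form is non-parametric bootstrapping (NPB), which resamples an arm's rewards with replacement, together with some artificial *pseudo-examples*. Vaswani et al. [14] showed that NPB can explore too little. With one positive and one negative pseudo-example, its regret on a particular two-armed instance is $\Omega(T^{1-\gamma})$ for every $\gamma>0$. They noted that the same holds for any constant number of pseudo-examples, and obtained regret $\tilde O(T^{2/3})$ with forced exploration. They also asked which assumptions or modifications make NPB perform well.

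Later work mostly changed the procedure. Kveton et al. [9] proved a linear lower bound for NPB without pseudo-examples, and obtained logarithmic regret for Bernoulli rewards by adding new pseudo-examples after *every* pull. Wan et al. [15] used the same device with multiplier weights. Riou and Honda [12] proved that Dirichlet weights with one optimistic pseudo-example are asymptotically optimal for bounded rewards; see also [3]. Tiapkin et al. [13] combined Dirichlet weights with logarithmically many optimistic pseudo-observations in reinforcement learning. For NPB itself, we know of no upper bound matching the lower bound of [14], and of no result on how many initial pseudo-examples are needed.

In this work, we settle both questions. We first identify the instances on which NPB has near-linear regret and find the exact constant in the rate (Section 3.2). We then determine the worst-case regret, up to logarithmic factors, for every positive pseudo-count up to $\log T$ (Section 3.3). In Section 3.4, we show that $\frac13\log T$ is the threshold for logarithmic regret. In Section 3.5, we show that forced exploration gives a near-minimax rate.

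The worst-case and threshold upper bounds rest on two inequalities. The first is a reverse Chernoff bound for the bootstrap mean whose loss does not depend on the sample size. The second compares the Chernoff exponent of the bootstrap with the empirical likelihood of the observed rewards.

## 2 Background

We describe the bandit problem in Section 2.1 and the bootstrapping algorithm in Section 2.2.

### 2.1 Bandits Framework

There are $K$ arms and $T$ rounds, with $2\le K\le T$. The $i$-th pull of arm $j$ returns $X_{j,i}\in[0,1]$. All rewards are independent, and those of arm $j$ are identically distributed with mean $\mu_j$. We order the arms so that $\mu_1\ge\dots\ge\mu_K$, and set $\Delta_j=\mu_1-\mu_j$. If $j_t$ is the arm pulled in round $t$, the expected regret is
$$\mathbb E[R(T)]=\mathbb E\sum_{t=1}^T\Delta_{j_t}.$$
Logarithms are natural, and $L=\log T$ throughout.

### 2.2 Bootstrapping for Bandits

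In round $t$, the agent computes a random *bootstrap sample* $\tilde\theta_j(t)$ from the history of each arm $j$. It uses fresh randomness for each arm and round. It then pulls an arm attaining $M_t=\max_j\tilde\theta_j(t)$ and appends the reward to that arm's history. Ties may be broken by any rule.

## 3 Non-parametric Bootstrapping

We define the procedure in Section 3.1 and state our results in Sections 3.2–3.5. Complete proofs are in the appendices.

### 3.1 Procedure

Each history starts with $\alpha\ge1$ positive pseudo-examples (ones) and $\beta\ge0$ negative pseudo-examples (zeros). No others are ever added. After $m$ pulls, a history has $N_m=m+\alpha+\beta$ entries. The bootstrap sample is the average of $N_m$ independent uniform draws from these entries. For Bernoulli rewards, this is the binomial sampler of [14].

The integer $\beta$ is fixed throughout, while the integer $\alpha$ may depend on $T$. The lower bound of [14] concerns $\alpha=\beta=1$.

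### 3.2 Exact Inefficiency of Non-Parametric Bootstrapping

We first consider a fixed instance. Let $F(x)=\mathbb P(X_{1,1}\le x)$.

**Theorem 1.** *Fix an instance with $\mu_1>\mu_2$, and let $1\le\alpha=o(L)$.*

*(a) If $\mathbb P(X_{1,1}<\mu_2)>0$, then*
$$\mathbb E[R(T)]=T^{\,1-\frac{\kappa+o(1)}{\log(L/\alpha)}},\qquad\text{where}\quad\kappa=\inf_{0\le x<\mu_2}\frac{1-x}{\mu_2-x}\log\frac1{F(x)}\in[1,\infty).$$

*(b) Otherwise, $\mathbb E[R(T)]=O(L^3)$.*

*Proof.* See Appendix B. The lower bound extends the bad-history argument of [14]. A run of about $\frac{1-x}{\mu_2-x}L/\log(L/\alpha)$ rewards that are at most $x$ excludes arm 1 until the horizon. The upper bound uses a high order statistic of the rewards to show that other histories contribute no more. ∎

For Bernoulli arms with $0<\mu_2<\mu_1<1$, we get $\kappa=-\log(1-\mu_1)/\mu_2$. The theorem also holds if a suboptimal arm is known and its sample is replaced by its mean, as in [14]. On their instance, with $\mu_1=1/2$ and $\mu_2=1/4$, the regret is therefore
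$$T^{\,1-(4\log2+o(1))/\log\log T}.$$
Optimizing $\gamma$ in their theorem gives only a lower bound, with $80$ in place of $4\log 2$.

### 3.3 Worst-Case Regret

For $v>0$, define $c(v)$ as the unique positive solution of the equation below, and for $a>0$ define $\rho(a)$ by
$$\log(1+cv)=c\,(1-e^{-v}),\qquad\qquad\rho(a)=\inf_{v>0}\Big\{\frac1{c(v)}+av\Big\}.\tag{1}$$
Lemma 1 shows that $\rho$ is continuous and nondecreasing, that $\rho(a)\sim1/\log(1/a)$ as $a\to0$, and that $\rho(a)=1$ exactly when $a\ge1/3$.

**Theorem 2.** *There are constants $C$ and $T_0$, depending only on $\beta$, such that for all $T\ge T_0$, $2\le K\le T$ and $1\le\alpha\le L$,*
$$L^{-C}\le\frac{\sup\mathbb E[R(T)]}{\sqrt{KT}+T^{1-\rho(\alpha/L)}}\le L^{C}.$$
*The supremum is over all $K$-armed instances with rewards in $[0,1]$.*

*Proof.* See Appendix C. Suppose that the bootstrap tail of arm 1 at a level below $\mu_1$ has Chernoff exponent $y$. By Proposition 1, the arm waits about $e^y$ rounds to reach that level. By Proposition 2 and Lemma 3, such a history has probability at most about $e^{-y\rho(\alpha/y)}$. A Bernoulli arm with a small mean attains this trade-off. ∎

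For fixed $K$ and constant $\alpha$, the worst-case regret is thus $T^{1-(1+o(1))/\log\log T}$. It falls to $\tilde O(\sqrt T)$ once $\alpha/L$ reaches $\sup_v\,(\frac12-\frac1{c(v)})/v$, which is numerically about $0.026$.

### 3.4 The Threshold for Logarithmic Regret

Logarithmic regret on every instance requires more pseudo-examples than the minimax rate does.

**Theorem 3.** *Suppose that $\alpha/L\to a\in(0,\infty)$.*

*(a) If $a\ge1/3$, then on every fixed instance,*
$$\limsup_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\le\sum_{j:\Delta_j>0}\Big(\frac1{2\Delta_j}+2a\Big).$$

*(b) If $a<1/3$, then $\rho(a)<1$. For every $\gamma>0$, there is a fixed two-armed Bernoulli instance on which $\mathbb E[R(T)]\ge T^{1-\rho(a)-\gamma}$ for all large $T$. On every fixed instance, $\mathbb E[R(T)]\le T^{1-\rho(a)+o(1)}$.*

*Proof.* See Appendix D. When $\rho(a)=1$, the probability of a bad history decays fast enough to pay for the delay that it causes. The constant $1/3$ comes from the expansion $c(v)=1+v/3+O(v^2)$. ∎

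In particular, a one-time addition of $\lceil\frac13\log T\rceil$ ones to each history makes the regret of NPB logarithmic for all reward distributions on $[0,1]$.

### 3.5 Forced Exploration

Forced exploration gives the minimax rate, up to logarithmic factors, even when $\alpha=\beta=1$.

**Theorem 4.** *Under the conditions of Theorem 2, suppose that NPB is started after $\lceil\sqrt{T/K}\rceil$ pulls of each arm. Then $\mathbb E[R(T)]\le L^C\sqrt{KT}$ on every instance.*

*Proof.* See Appendix E. The term $T^{1-\rho}$ in Theorem 2 arises only from histories with $\tilde O(1/\epsilon)$ rewards, where $\epsilon$ is the amount by which $\mu_1$ is underestimated. It therefore suffices to force this many pulls, instead of the $\tilde O(1/\epsilon^2)$ pulls used in [14]. ∎

## 4 Discussion

We showed that NPB fails on typical instances for every $\alpha=o(\log T)$, that its worst-case regret is governed by $\rho$, and that its regret becomes logarithmic at $\alpha=\frac13\log T$. By comparison, Dirichlet weights need a single pseudo-example [12].

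Several questions remain. We have not optimized the logarithmic factors, and we do not claim that the constant in Theorem 3(a) is optimal. Our pseudo-count depends on the horizon. Does the same threshold hold if it grows with the current round? What happens when $\beta$ also grows, and is there an analogue for contextual bandits?

## A Auxiliary Results

In the appendices, $T$ is large, and $C$ denotes a constant that depends only on $\beta$ and may change between occurrences. We use the following notation.

- $X=(X_{j,i})$ is the whole table of rewards.
- $\bar\mu_{j,m}$ is the mean of the history of arm $j$ after $m$ pulls, including the pseudo-examples.
- $Q_{j,m}(\tau)$ is the probability, given $X$, that a bootstrap sample from this history is at least $\tau$.

We often use Hoeffding's inequality [7]: an average of $N$ independent $[0,1]$ variables deviates from its mean by at least $\epsilon$ in a given direction with probability at most $e^{-2N\epsilon^2}$. In particular,
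$$\bar\mu_{j,m}\ge\tau+\epsilon\quad\Longrightarrow\quad1/Q_{j,m}(\tau)-1\le(e^{2N_m\epsilon^2}-1)^{-1}.\tag{2}$$

### A.1 The functions $c$ and $\rho$

The map $b\mapsto\log(1+bv)/b$ decreases strictly from $v$ to $0$. Hence $c=c(v)$ is well defined, and $c\le b$ if and only if $\log(1+bv)/b\le1-e^{-v}$. Put $U=U(v)=\log(1+cv)$. Then
$$e^U-1=cv,\qquad U=c\,(1-e^{-v}).\tag{3}$$
Thus $(e^U-1)/U=v/(1-e^{-v})$. It follows that $U(\cdot)$ is an increasing bijection of $(0,\infty)$, with $U(v)\sim\log v$ as $v\to\infty$.

**Lemma 1.** *(a) We have $1\le c\le1+v/2$ and $U\le c\le1+U$.*

*(b) The function $\rho$ is continuous, nondecreasing and at most $1$. It equals $1$ exactly on $[1/3,\infty)$, and $\rho(a)\sim1/\log(1/a)$ as $a\to0$.*

*Proof.* (a) Since $\log(1+v)\ge1-e^{-v}$, we have $c\ge1$. The bound $c\le1+v/2$ is equivalent to
$$\log(1+v+v^2/2)\le(1+v/2)(1-e^{-v}).$$
Both sides vanish at zero. The same inequality between their derivatives rearranges to
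$$(1+v-v^2/2)e^v\le1+2v+\tfrac32v^2+\tfrac12v^3.$$
This holds because the Taylor series on the left is $1+2v+v^2+v^3/6$ followed by negative terms. Finally, $0\le c-U=ce^{-v}\le(1+v/2)e^{-v}\le1$.

(b) As an infimum of increasing affine functions, $\rho$ is nondecreasing and concave, hence continuous on $(0,\infty)$. Letting $v\to0$ gives $\rho\le1$.

For $x,v\ge0$, we have
$$\log(1+x)\le\frac{x(6+x)}{6+4x},\qquad\frac{v(6-v)}{6+2v}\le1-e^{-v}.$$
In the first inequality, the difference of the two sides vanishes at zero and has derivative $4x^3/((1+x)(6+4x)^2)$. The second follows from
$$(6-4v+v^2)e^v-6-2v=\sum_{k\ge2}(k-2)(k-3)v^k/k!\ge0.$$
For $v<3$, take $b=3/(3-v)$ and $x=bv$. The two inequalities give $\log(1+bv)/b\le1-e^{-v}$. Therefore $1/c\ge1-v/3$ for all $v>0$, and $\rho(1/3)=1$.

Expanding (1) at $v=0$ and using (a) gives $c=1+v/3+O(v^2)$. Hence $\rho(a)<1$ for $a<1/3$.

As $a\to0$, the choice $v=1/(a\log^2(1/a))$ gives $\rho(a)\le(1+o(1))/\log(1/a)$. Treating $v\ge1/a$ and $v<1/a$ separately gives the matching bound $\rho(a)\ge1/(1+U(1/a))$. ∎

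### A.2 A reverse Chernoff bound

We use Feige's inequality [6, Theorem 1]: if $\xi_1,\dots,\xi_k$ are independent, nonnegative and have mean one, then $\mathbb P(\sum_i\xi_i<k+1)\ge1/13$.

**Proposition 1 (Bootstrap Tail Bound).** *Let $z_1,\dots,z_n$ be real numbers with $\max_iz_i>0$, and let $Z_1,\dots,Z_n$ be independent uniform draws from this list. Define*
$$J=-n\log\min_{\eta\ge0}\frac1n\sum_ie^{\eta z_i}.$$
*Then $\mathbb P(\sum_kZ_k\ge0)\ge c_0(1+J)^{-10}e^{-J}$ for an absolute constant $c_0>0$.*

*Proof.* **Step 1: a centred sum.** Let $Y_1,\dots,Y_n$ be i.i.d., centred and finitely supported, and suppose that their largest value $b$ has probability at least $1/n$. We claim that $\mathbb P(\sum_kY_k\ge0)\ge1/338$.

This is trivial if $b=0$. Otherwise, Feige's inequality applied to $1-Y_k/b$ shows that any $n-1$ of the variables sum to more than $-b$ with probability at least $1/13$. Let $I$ count the indices with $Y_k=b$. Then
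$$\mathbb E\big[I\,\mathbf 1\{\textstyle\sum_kY_k\ge0\}\big]\ge\mathbb E[I]/13.$$
Since $I$ is binomial with mean at least one, $\mathbb E[I^2]\le2\mathbb E[I]^2$. The claim follows from Cauchy–Schwarz.

If $\sum_iz_i\ge0$, then $J=0$, and the claim applied to $Z_k-\mathbb EZ_k$ proves the proposition. Assume from now on that $\sum_iz_i<0$.

**Step 2: Cramér's change of measure.** The minimizer $\eta$ is positive and satisfies $\sum_iz_ie^{\eta z_i}=0$. Set $w_i=e^{\eta z_i+J/n}$, so that $\sum_iw_i=n$. Under $\tilde{\mathbb P}$, let each draw select entry $i$ with probability $w_i/n$. The variables $Y_k=\eta Z_k$ are centred under $\tilde{\mathbb P}$, and their sum $S$ satisfies
$$\mathbb P(S\ge0)=e^{-J}\,\tilde{\mathbb E}\big[e^{-S}\mathbf 1\{S\ge0\}\big].$$
We also have
$$J=\sum_i(w_i\log w_i-w_i+1)\ge\sum_i(\sqrt{w_i}-1)^2.$$
Hence $\chi=\sum_i(w_i-1)^2$ satisfies $0<\chi\le J(2+\sqrt J)^2$, and so $1+\chi\le4(1+J)^2$.

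Under $\tilde{\mathbb P}$, the variance of $S$ is at most $\sum_iw_i\log^2w_i\le\chi$. Cantelli's inequality gives $\tilde{\mathbb P}(S<1)\ge1/(1+\chi)$. Since $\max_iw_i\ge1$, Step 1 gives $\tilde{\mathbb P}(S\ge0)\ge1/338$.

**Step 3: interpolation.** Let $(Y'_k)$ be an independent copy of $(Y_k)$ under $\tilde{\mathbb P}$. Split the indices into $B=\min\{n,\lceil\chi\rceil\}$ blocks, each of size at most $n/\chi+1$. Let $S_r$ be the sum obtained by replacing $Y_k$ by $Y'_k$ in the first $r$ blocks. Each $S_r$ has the law of $S$, and $S_0$ and $S_B$ are independent.

Put $W=\sum_{r=1}^Be^{S_r-S_{r-1}}$. Since $\tilde{\mathbb E}e^{Y_k'-Y_k}=\frac1n\sum_iw_i^2=1+\chi/n$, we have $\tilde{\mathbb E}W\le e(1+\chi)^2$. On the event $\mathcal E=\{S_0<1,\ S_B\ge0\}$, the first nonnegative $S_r$ satisfies $e^{S_r}\le e+W$. Summing over $r$ and applying Cauchy–Schwarz,
$$(B+1)\,\tilde{\mathbb E}\big[e^{-S}\mathbf 1\{S\ge0\}\big]\ge\tilde{\mathbb E}\frac{\mathbf 1_{\mathcal E}}{e+W}\ge\frac{\tilde{\mathbb P}(\mathcal E)^2}{e+\tilde{\mathbb E}W}\ge\frac{(1+\chi)^{-4}}{2e\cdot338^2}.$$
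The result follows from $B+1\le2(1+\chi)$. ∎

For $0\le\tau<1$, define the exponent of arm 1 *without* its negative pseudo-examples:
$$J_m(\tau)=-(m+\alpha)\log\min_{\eta\ge0}\frac{\sum_{i\le m}e^{\eta(X_{1,i}-\tau)}+\alpha e^{\eta(1-\tau)}}{m+\alpha}.\tag{4}$$
It is zero whenever the mean of these $m+\alpha$ entries is at least $\tau$.

**Lemma 2.** *With $J=J_m(\tau)$, we have $1/Q_{1,m}(\tau)\le C(1+J)^{10+\beta}e^J$. Consequently, for every event $\mathcal B$,*
$$\mathbb E\big[\min\{T,1/Q_{1,m}(\tau)\}\mathbf 1_{\mathcal B}\big]\le L^C\,\mathbb E\big[e^{\min\{J,L\}}\mathbf 1_{\mathcal B}\big]=L^C\Big(\mathbb P(\mathcal B)+\int_0^Le^y\,\mathbb P(\mathcal B,\,J\ge y)\,dy\Big).\tag{5}$$

*Proof.* Let $n=m+\alpha$ and $N=n+\beta$, and let $J'$ be the exponent of the full history. Dropping the $\beta$ extra terms gives $e^{-J'/N}\ge(n/N)e^{-J/n}$. Hence $J'\le J+\beta J/n+\beta(1+\beta)$.

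The pseudo-example term in (4) gives $e^{J/n}\le n$, so $e^{J/n}-1\le(J/n)e^{J/n}\le J$. Therefore $e^{J'}\le C(1+J)^\beta e^J$ and $1+J'\le C(1+J)$. Proposition 1 gives the first claim. For (5), use this claim when $J\le L$ and the bound $T$ otherwise. ∎

### A.3 Comparison with the empirical likelihood

Define
$$G_m(\tau)=\sup_{0\le\lambda<1/(1-\tau)}\ \sum_{i\le m}\log\big(1-\lambda(X_{1,i}-\tau)\big).$$
This is the empirical likelihood statistic [11] for a bounded mean, in the dual form of [8]. The following comparison is deterministic.

**Proposition 2 (Comparison of Exponents).** *Suppose that $0\le\tau<1$ and $J_m(\tau)\ge y>0$. Then:*

*(a) $G_m(\tau)\ge y\,\rho(\alpha/y)$;*

*(b) $G_m(\tau+\epsilon)\ge\min\{my/(m+\alpha+y),\ m\epsilon\}$ for $0<\epsilon<1-\tau$.*

*Proof.* Let $\eta$ be the minimizer in (4). Put
$$n=m+\alpha,\qquad\ell=y/n,\qquad u_i=\eta(X_{1,i}-\tau)+\ell,\qquad U=\eta(1-\tau)+\ell.$$
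Choose $v$ with $U(v)=U$, and let $c=c(v)$. Then $u_i\le U<c$. The hypothesis says that $\sum_ie^{u_i}+\alpha e^U\le n$. By (3), this means $\sum_i(1-e^{u_i})\ge\alpha cv$.

We next show that
$$1-e^u\le c\log(1-u/c)\qquad\text{for all }u\le U.$$
Let $f(u)$ be the right side minus the left side. By (3), $f(0)=f(U)=0$. The sign of $f'(u)$ is that of $u+\log(1-u/c)$. This function is strictly concave and vanishes at $0$. By Rolle's theorem, it also vanishes at some $u^*\in(0,U)$. So $f$ decreases on $(-\infty,0)$, increases on $(0,u^*)$ and decreases on $(u^*,U)$, which proves $f\ge0$.

It follows that $\sum_i\log(1-u_i/c)\ge\alpha v$. For $0\le\epsilon<1-\tau$, set $\ell'=\ell+\eta\epsilon\le U$ and $\lambda=\eta/(c-\ell')$. Then
$$1-u_i/c=(1-\ell'/c)\big(1-\lambda(X_{1,i}-\tau-\epsilon)\big),\qquad\lambda(1-\tau-\epsilon)=\frac{U-\ell'}{c-\ell'}<1.$$
Therefore
$$G_m(\tau+\epsilon)\ge\alpha v-m\log(1-\ell'/c).\tag{6}$$

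For (a), take $\epsilon=0$ and put $w=-\log(1-\ell/c)\in(0,v]$. Since $n=y/(c(1-e^{-w}))$ and $w/(1-e^{-w})\ge1+w/2$,
$$G_m(\tau)\ge\alpha(v-w)+nw\ge\alpha(v-w)+y\,\frac{1+w/2}{c}.$$
The last expression is affine in $w$. At $w=0$ it is at least $y\rho(\alpha/y)$ by (1). At $w=v$ it is at least $y\ge y\rho(\alpha/y)$ by Lemma 1. This proves (a).

For (b), Lemma 1 gives $c\le1+U\le1+\ell+\eta$. Then (6) yields
$$G_m(\tau+\epsilon)\ge\frac{m\ell'}c\ge m\,\frac{\ell+\eta\epsilon}{1+\ell+\eta}\ge m\min\Big\{\frac\ell{1+\ell},\epsilon\Big\}.\qquad∎$$

The next lemma adapts the discretization argument of [4]. We use a geometric grid to avoid a factor of $m$.

**Lemma 3.** *If $m\le T$, $1/T\le\epsilon\le\mu_1$ and $y\le L$, then $\mathbb P(G_m(\mu_1-\epsilon)\ge y)\le CL^2e^{-(1+\epsilon^2)y}$.*

*Proof.* We may assume $y\ge2$. Let $\tau=\mu_1-\epsilon$, and let $\Phi(\lambda)$ be the sum defining $G_m(\tau)$. It is concave, with $\Phi(0)=0$ and $\Phi(\lambda)\le m\lambda$. Every admissible $\lambda$ is at most $1/\epsilon\le T$.

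If $G_m(\tau)\ge y$, some admissible $\lambda$ has $\Phi(\lambda)\ge y-1$, and this forces $\lambda\ge1/T$. Round it down to a point $\lambda'$ of the grid $\{e^{k/L}/T:0\le k\le2L^2\}$. By concavity, $\Phi(\lambda')\ge e^{-1/L}(y-1)\ge y-2$.

Let $p=1+\epsilon^2$. Bernoulli's inequality gives $(1+x)^p\le1+px+\epsilon^2x^2$ for $x>-1$. So for each admissible $\lambda$,
$$\mathbb E\big(1-\lambda(X_{1,1}-\tau)\big)^p\le1-p\lambda\epsilon+\epsilon^2\lambda^2\le1.$$
Thus $\mathbb Ee^{p\Phi(\lambda)}\le1$. Markov's inequality and a union bound over the admissible grid points finish the proof. ∎

Now let $m\le T$, $2/T\le\epsilon\le\mu_1$ and $0<y\le L$. Proposition 2(a), the monotonicity of $\rho$ and Lemma 3 give
$$\mathbb P\big(J_m(\mu_1-\epsilon)\ge y\big)\le CL^2e^{-(1+\epsilon^2)\rho(\alpha/L)\,y}.\tag{7}$$
Suppose in addition that $\alpha\le L$ and $m\ge2L^2/\epsilon$. Then $y(\alpha+y)/m\le1$ and $m\epsilon/2\ge y$. By Proposition 2(b), $J_m(\mu_1-\epsilon)\ge y$ implies $G_m(\mu_1-\epsilon/2)\ge y-1$. In this case, therefore,
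$$\mathbb P\big(J_m(\mu_1-\epsilon)\ge y\big)\le CL^2e^{-y}.\tag{8}$$

### A.4 From tail bounds to regret

Let $V(\tau)$ count the rounds with $M_t<\tau$. Let $V_{j,m}(\tau)$ count those among them in which arm $j$ has exactly $m$ earlier pulls. The following argument is due to Agrawal and Goyal [1]; see also [9, Theorem 1].

**Lemma 4.** *For $\tau\le1$, we have $\mathbb E[V_{j,m}(\tau)\mid X]\le\min\{T,\ 1/Q_{j,m}(\tau)-1\}$.*

*Proof.* Condition on $X$ and on a past in which arm $j$ has $m$ pulls. Write $Q=Q_{j,m}(\tau)>0$, and let $q$ be the probability that all other samples are below $\tau$. Then $M_t<\tau$ with probability $q(1-Q)$, while arm $j$ is pulled with probability at least $qQ$. Sum over $t$, noting that arm $j$ is pulled at most once while its count is $m$. ∎

Let $\mathcal G$ be the event that, for every round $t$ and arm $j$,
$$|\tilde\theta_j(t)-\mu_j|\le(\alpha+\beta)/N+\sqrt{8L/N},$$
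where $N$ is the current size of that arm's history. Apply Hoeffding's inequality with deviation $\sqrt{2L/N}$ to every $\bar\mu_{j,m}$ with $m<T$ and to every bootstrap sample. This gives $\mathbb P(\mathcal G^c)\le4KT\cdot T^{-4}\le4T^{-2}$.

On $\mathcal G$, we have $|\tilde\theta_j(t)-\mu_j|<\epsilon$ once arm $j$ has at least
$$m(\epsilon)=\lceil32L/\epsilon^2+2(\alpha+\beta)/\epsilon\rceil$$
pulls. By Lemma 4, for $0\le\tau<\mu_1$,
$$\mathbb EV(\tau)\le\frac4T+\sum_{m<\min\{T,\,m(\mu_1-\tau)\}}\mathbb E\min\{T,\ 1/Q_{1,m}(\tau)-1\}.\tag{9}$$
In a round not counted by $V(\tau)$, the pulled arm has a sample of at least $\tau$. So for $\mu_2<\tau<\mu_1$,
$$\mathbb E[R(T)]\le\mathbb EV(\tau)+K\,m(\tau-\mu_2)+4/T.\tag{10}$$

Our lower bounds use the next lemma.

**Lemma 5 (Bad Histories).** *Let $D\ge1$ and $4D\le n\le T$ be integers. Let $\mathcal H$ be an event determined by $X$ on which*

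*(i) $\sum_{m\ge0}(1/Q_{2,m}(\tau)-1)\le D$, and*

*(ii) $Q_{1,m}(\tau)\le1/(4T)$ for $n-4D\le m\le n$.*

*Then $\mathbb E[R(T)]\ge\frac12\mathbb P(\mathcal H)\Delta_2(T-n)$. Moreover, for a fixed instance and a fixed $\tau\in[0,\mu_2)$, there is a $D$ independent of $\alpha$ and $T$ for which (i) has probability at least $1/2$.*

*Proof.* Condition on $X\in\mathcal H$. By Lemma 4 and Markov's inequality, $V(\tau)\ge4D$ has probability at most $1/4$. By a union bound, arm 1 draws a sample of at least $\tau$ while its count lies in $[n-4D,n]$ with probability at most $1/4$. If neither event occurs, every pull of arm 1 at such a count contributes to $V(\tau)$. Arm 1 is then pulled at most $n$ times, which proves the first claim.

For the second claim, let $\epsilon=(\mu_2-\tau)/3$. By the strong law of large numbers, there is a constant $b$ such that, with probability at least $1/2$,
$$\sum_{i\le m}X_{2,i}\ge m(\tau+2\epsilon)-b\quad\text{for all }m.$$
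On this event, $\bar\mu_{2,m}\ge\tau+\epsilon$ whenever $N_m\ge(b+\beta)/\epsilon$, so (2) applies. For smaller $N=N_m$, drawing only positive pseudo-examples shows that $1/Q_{2,m}(\tau)\le N^N$. These bounds have a finite sum over $N\ge1$, independent of $\alpha$. ∎

The proof of Theorem 1 uses the suboptimal arms only through $\mathcal G$ and (i). Both are trivial for a known arm, which justifies the remark after that theorem.

## B Proof for Theorem 1

Let $\Delta=\Delta_2$ and $\Lambda=\log(L/\alpha)$. Then $\Lambda\to\infty$ and $\Lambda\le\log L$. Both $\log L$ and $\alpha\Lambda=L\Lambda e^{-\Lambda}$ are $o(L/\Lambda)$. In case (a), $\kappa$ is finite. It is at least one because $\log(1/F(x))\ge1-F(x)\ge(\mu_1-x)/(1-x)$.

**Lower bound in (a).** Fix $\delta>0$ and $0\le x<\tau<\mu_2$ with $F(x)>0$. Take $D$ from Lemma 5, and set
$$f=\frac{\tau-x}{1-x},\qquad n=\Big\lceil\frac{(1+\delta)L}{f\Lambda}\Big\rceil+4D.$$
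Suppose that the first $n$ rewards of arm 1 are at most $x$. Let $n-4D\le m\le n$ and $N=N_m$. A bootstrap sample can reach $\tau$ only if at least $fN$ draws are positive pseudo-examples. Since $N/\alpha\ge e^\Lambda/\Lambda$, for large $T$ we have
$$Q_{1,m}(\tau)\le2^N(\alpha/N)^{fN}\le e^{-N(f\Lambda-\log(2\Lambda))}\le\frac1{4T}.$$
The arms are independent, so Lemma 5 gives $\mathbb E[R(T)]\ge\frac14F(x)^n\Delta(T-n)$. Hence
$$\limsup_{T\to\infty}\frac\Lambda L\log\frac T{\mathbb E[R(T)]}\le\frac{1+\delta}f\log\frac1{F(x)}.$$
Let $\delta\to0$ and $\tau\to\mu_2$, and take the infimum over $x$.

**Upper bound in (a).** Fix $0<\delta<\Delta/2$, and let $\tau=\mu_2+\delta(1-\mu_2)\le\mu_1-\Delta/2$. By (9), only $m<m(\Delta/2)=O(L)$ matters. We have $J_0(\tau)=0$.

For $m\ge1$, let $\xi$ be the $\lceil\delta m\rceil$-th largest of $X_{1,1},\dots,X_{1,m}$. Put $\phi=(\mu_2-\xi)/(1-\xi)$ if $\xi<\mu_2$, and $\phi=0$ otherwise. The event $\xi\le x$ requires fewer than $\delta m$ rewards to exceed $x$. Its probability is thus at most $e^{mH(\delta)}F(x)^{(1-\delta)m}$, where $H$ is the binary entropy. By the definition of $\kappa$, for every real $s$,
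$$\mathbb P(\phi\ge s)\le e^{mH(\delta)-(1-\delta)\kappa sm}.\tag{11}$$

Let $n=m+\alpha$ and $f=\delta+(1-\delta)\phi$, so that $f+(1-f)\xi\ge\tau$. For every $\eta\ge0$, the fraction in (4) is at least $(\alpha/n)e^{\eta(1-\tau)}$, and also at least $\delta e^{\eta(\xi-\tau)}$. The geometric mean of these bounds with weights $f$ and $1-f$ is at least $\delta(\alpha/n)^f$. Since $\log(n/\alpha)\le\Lambda+O(1)$, for large $T$ we obtain
$$J_m(\tau)\le n\big(f\log(n/\alpha)+\log(1/\delta)\big)\le(\phi+2\delta)m\Lambda+2\alpha\Lambda.$$

In addition, $J_m(\tau)>0$ requires the mean of the $m$ rewards to be below $\tau$. Combining Hoeffding's inequality with (11), for $y>0$,
$$\mathbb P\big(J_m(\tau)\ge y+2\alpha\Lambda\big)\le\min\Big\{e^{-m\Delta^2/2},\ e^{m(H(\delta)+2\delta\kappa)-(1-\delta)\kappa y/\Lambda}\Big\}\le e^{-\kappa_\delta y/\Lambda},$$
where $\kappa_\delta=\kappa\,[1-\delta-2(H(\delta)+2\delta\kappa)/\Delta^2]$. The last step uses the first term when $m\ge2\kappa y/(\Delta^2\Lambda)$ and the second otherwise.

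Integrating this tail gives
$$\mathbb Ee^{\min\{J_m(\tau),L\}}\le e^{2\alpha\Lambda}\big(1+L\,T^{1-\kappa_\delta/\Lambda}\big).$$
By (5), (9) and (10), $\mathbb E[R(T)]\le T^{1-(\kappa_\delta+o(1))/\Lambda}$. Finally, $\kappa_\delta\to\kappa$ as $\delta\to0$.

**Part (b).** Let $m_1=m(\Delta/2)=O(L)$ and $\tau=\mu_2+\Delta/(2N_{m_1})$. Almost surely, every reward of arm 1 is at least $\mu_2$. For $m<m_1$, the entries used in (4) therefore have mean at least $\mu_2+(1-\mu_2)/(m+\alpha)\ge\tau$, so $J_m(\tau)=0$. Lemma 2 and (9) give $\mathbb EV(\tau)=O(L)$. Since $m(\tau-\mu_2)=O(L^3)$, the claim follows from (10). ∎

## C Proof for Theorem 2

Write $\rho=\rho(\alpha/L)$. In this appendix, implicit constants depend only on $\beta$.

### C.1 Upper bound

We split the regret of round $t$ as $(\mu_1-M_t)+(M_t-\mu_{j_t})$. Summing the bound in $\mathcal G$ over the pulls of each arm gives
$$\mathbb E\sum_t(M_t-\mu_{j_t})\le K(\alpha+\beta)(1+L)+2\sqrt{8LKT}+4/T\le L^C\sqrt{KT}.$$
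We also have $\sum_t(\mu_1-M_t)^+=\int_0^{\mu_1}V(\mu_1-\epsilon)\,d\epsilon$. So for any $\epsilon_0>0$,
$$\mathbb E[R(T)]\le L^C\sqrt{KT}+\epsilon_0T+\int_{\epsilon_0}^{\mu_1}\mathbb EV(\mu_1-\epsilon)\,d\epsilon,\tag{12}$$
where the integral is omitted if $\epsilon_0>\mu_1$.

Let $2/T\le\epsilon\le\mu_1$ and $\tau=\mu_1-\epsilon$. The sum in (9) has $O(L/\epsilon^2)$ terms. By (5) and (7), each is at most $L^CT^{1-\rho}$. By (5) and (8), each term with $m\ge2L^2/\epsilon$ is at most $L^C$. Hence
$$\mathbb EV(\mu_1-\epsilon)\le L^C\Big(\frac{T^{1-\rho}}\epsilon+\frac1{\epsilon^2}\Big).$$
Taking $\epsilon_0=T^{-1/2}$ in (12) proves the upper bound.

### C.2 Lower bound

**Lemma 6 (A Bernoulli Bad History).** *Let arm 1 be Bernoulli with mean $\mu\in(0,1/2]$. Let $v>0$, $g=1-(1+v)e^{-v}$ and $0<\delta<g/2$. Set*
$$n=\Big\lceil\frac{L/c(v)+\alpha v+2}{(g-2\delta)\mu}\Big\rceil,\qquad\nu=n\mu,\qquad\tau=(1-\delta)\mu.$$
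*With probability at least $e^{-(g+2\mu)\nu}/(e\nu(n+1))$, we have $Q_{1,m}(\tau)\le1/(4T)$ for all $(1-\delta)n\le m\le n$.*

*Proof.* Suppose that exactly $s=\lfloor\nu e^{-v}\rfloor$ of the first $n$ rewards are ones. For $m$ in the stated range, the number of ones in a resample is binomial with mean at most $\nu e^{-v}+\alpha$. Reaching $\tau$ requires at least $(1-2\delta)\nu$ ones. Chernoff's bound with parameter $U(v)$, together with (3), gives
$$\log\frac1{Q_{1,m}(\tau)}\ge U(1-2\delta)\nu-(\nu e^{-v}+\alpha)(e^U-1)\ge c\,[(g-2\delta)\nu-\alpha v]\ge L+2.$$

It remains to bound the probability of this event. Let $h(x,y)=x\log(x/y)-x+y$. By the standard lower bound on the probability of a type [5, Chapter 11], it is at least
$$(n+1)^{-1}e^{-h(s,\nu)-h(n-s,\,n-\nu)}.$$
Since $h(x,y)\le(x-y)^2/y$, we have $h(n-s,n-\nu)\le2\mu\nu$. Since $h(\nu e^{-v},\nu)=g\nu$ and $\nu\ge1$,
$$h(s,\nu)\le g\nu+\int_0^1\log(\nu/x)\,dx=g\nu+1+\log\nu.\qquad∎$$

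For $2\le K\le T$, every algorithm has regret at least an absolute constant times $\sqrt{KT}$ on some Bernoulli instance [2, Theorem 5.1 and its proof]. It remains to find an instance with regret at least $L^{-C}T^{1-\rho}$ when $\rho<1/2$.

Choose $v$ with $1/c(v)+\alpha v/L\le\min\{1/2,\ \rho+1/L\}$. Then $c(v)\ge2$, so $v\ge2$ by Lemma 1, and $g>1/2$. Apply Lemma 6 with $\delta=1/L$ and $\mu=L^{-4}$. We have
$$\nu=O(L),\qquad2L^4\le n=O(L^5),\qquad(g+2\mu)\nu\le\rho L+O(1).$$
The event in Lemma 6 thus has probability at least $L^{-C}T^{-\rho}$.

Let every other arm pay $(1-\delta/2)\mu$ deterministically. The sample of arm 2 is at least $\tau$ whenever at most a fraction $\delta/2$ of its draws are negative pseudo-examples. With $N=N_m$, we therefore always have
$$Q_{2,m}(\tau)\ge(1-\beta/N)^N\ge e^{-\beta(1+\beta)}.$$
For $N\ge4\beta/\delta$, Hoeffding's inequality also gives $1-Q_{2,m}(\tau)\le e^{-N\delta^2/8}$. So condition (i) of Lemma 5 holds surely with $D=O(L^2)$.

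For large $T$ we have $4D\le\delta n$, and Lemma 6 supplies condition (ii). Since $\Delta_2=L^{-5}/2$, Lemma 5 gives $\mathbb E[R(T)]\ge L^{-C}T^{1-\rho}$. ∎

## D Proof for Theorem 3

We may assume that some arm is suboptimal. Fix $\epsilon>0$ with $4\epsilon$ below every positive gap, and let $\tau=\mu_1-2\epsilon$.

**Rounds with $M_t\ge\tau$.** For a suboptimal arm $j$, put $d_j=\Delta_j-3\epsilon$ and $n_j=L/(2d_j^2)+2\alpha/d_j$. Write $N=N_m$. Except with probability $e^{-2N\epsilon^2}$, we have $\bar\mu_{j,m}\le\mu_j+\alpha/N+\epsilon$. When this holds and $m\ge n_j$,
$$Q_{j,m}(\tau)\le e^{-2N(d_j-\alpha/N)^2}\le e^{-2Nd_j^2+4\alpha d_j}\le1/T.$$
Each exceptional value of $m$ accounts for at most one pull. So the expected number of pulls of arm $j$ with $M_t\ge\tau$ is at most $n_j+O(1)$. For every $a$, we conclude that
$$\mathbb E[R(T)]\le\mathbb EV(\tau)+\sum_{j:\Delta_j>0}\Delta_jn_j+O(1).\tag{13}$$

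**Part (a).** We show that $\mathbb EV(\tau)=O(1)$. Let $\mathcal B_m=\{\bar\mu_{1,m}<\tau+\epsilon\}$. By (2), the complements of these events contribute $O(1)$ in total to (9).

For large $T$, we have $N_m\ge L/4$ and $\mathbb E\bar\mu_{1,m}\ge\mu_1-\beta/N_m\ge\mu_1-\epsilon/2$. Hence $\mathbb P(\mathcal B_m)\le T^{-\epsilon^2/8}$.

Let $p=1+\epsilon^2$. By Lemma 1, $\rho(\alpha/L)\to1$. So (7), applied with $2\epsilon$, gives $\mathbb P(J_m(\tau)\ge y)\le CL^2e^{-py}$ for $0<y\le L$ and large $T$. Therefore
$$\mathbb P\big(\mathcal B_m,\ J_m(\tau)\ge y\big)\le\mathbb P(\mathcal B_m)^{1-1/p}\,\mathbb P(J_m(\tau)\ge y)^{1/p}\le CL^2T^{-b}e^{-y},$$
where $b=(1-1/p)\epsilon^2/8>0$. By (5), each of the $O(L)$ events $\mathcal B_m$ contributes at most $L^CT^{-b}$ to (9). Thus $\mathbb EV(\tau)=O(1)$. Divide (13) by $L$, let $T\to\infty$, and then let $\epsilon\to0$.

**Part (b).** Lemma 1 gives $\rho(a)<1$. The upper bound follows from (13), (9), (5), (7) and the continuity of $\rho$.

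For the lower bound, first choose $v$, and then choose constants $\delta,\mu>0$ small enough for Lemma 6, such that
$$\frac{g+2\mu}{g-2\delta}\Big(\frac1{c(v)}+av\Big)<\rho(a)+\frac\gamma2.$$
Let the two arms be Bernoulli with means $\mu$ and $(1-\delta/2)\mu$, and take the level $\tau=(1-\delta)\mu$.

In Lemma 6 we now have $n=\Theta(L)$, and its event has probability at least $T^{-\rho(a)-\gamma/2}$ for large $T$. Independently, condition (i) of Lemma 5 holds with a constant $D$ with probability at least $1/2$. Since $4D\le\delta n$ eventually, Lemma 5 gives $\mathbb E[R(T)]\ge T^{1-\rho(a)-\gamma}$ for all large $T$. ∎

## E Proof for Theorem 4

Let $m_0=\lceil\sqrt{T/K}\rceil$. The forced pulls cost at most $Km_0\le2\sqrt{KT}$. We apply the argument of Appendix C.1 to the remaining rounds, if there are any. Only counts $m\ge m_0$ now occur in (9).

Take $\epsilon_0=2L^2/m_0\ge2/T$. For $\epsilon\ge\epsilon_0$, every such count satisfies $m\ge2L^2/\epsilon$. Thus (5) and (8) apply to every term, and $\mathbb EV(\mu_1-\epsilon)\le L^C/\epsilon^2$. By (12),
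$$\mathbb E[R(T)]\le2\sqrt{KT}+L^C\sqrt{KT}+\frac{2L^2T}{m_0}+L^Cm_0,$$
which is at most $L^C\sqrt{KT}$ after enlarging $C$. ∎
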